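\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks
\begin{document}

\title{Bijective Parametrization of \\ Convex Semialgebraic Sets with Rational Faces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the interior of a convex semialgebraic body is the image of an open orthant under a single rational diffeomorphism, provided that its boundary can be resolved into transversal faces which are all rational varieties. For the cone over the body the map can be taken polynomial. Conversely, if the resolution is birational and embedded, then even a piecewise, almost bijective rational parametrization forces every face containing a vertex to be unirational. For bounded open semialgebraic sets in the plane we obtain an exact criterion. As an application, the interior of the cone of copositive polynomials in $n$ variables with a prescribed full-dimensional signed support, when nonempty, has a bijective polynomial parametrization if there are at most $n+3$ terms. For every $n\ge2$ this can fail with $n+4$ terms.
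\end{abstract}

\section{Introduction \& Background}

Inequalities test whether a point lies in a semialgebraic set, while a parametrization produces the points. Cylindrical decomposition gives piecewise parametrizations by algebraic functions \cite{GRS}. Hong and Nance asked for much more: one polynomial map, defined on an orthant, which reaches almost every point exactly once. They found such a map for monic copositive univariate polynomials \cite{HN}, and they also gave an almost bijective parametrization of the $3\times3$ copositive matrices \cite{HN3}. Both constructions start from a parametrized part of the boundary. They proposed other semialgebraic sets, and copositive polynomials in two variables, as the next targets.

In this paper we give a general theorem of this kind. For a convex set, rationality of the faces of the boundary is enough to produce a single, exactly bijective map. The faces may be arbitrarily many, they may have any topology, and their rational parametrizations need not be compatible. We also prove that a slightly weaker property, unirationality, is necessary at the vertices.

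Several earlier lines of work are close to ours. Polynomial images of Euclidean spaces and balls are studied in \cite{FG,FU}, without asking for injectivity. Semialgebraic sets are uniformized by smooth models in \cite{BP,CF}, where the domain is a curved set depending on the target. For a convex polytope with rational vertices, the moment map is a rational diffeomorphism from the orthant onto the interior \cite[\S4.2]{Ful}. Such diffeomorphisms are used in \cite{ABL} to compute canonical forms of positive geometries, and plane regions bounded by rational curves are studied from that viewpoint in \cite{Poly}. Our proof belongs to the tradition of approximating smooth maps by rational ones \cite{BK}, and it relies on a theorem of Banecki \cite{Ban}. Standard facts of real algebraic geometry can be found in \cite{BCR}.

\section{Problem}

Throughout, smooth means $C^\infty$, and varieties are defined over $\R$. A variety is \emph{rational} if its function field is purely transcendental over $\R$, and \emph{unirational} if its function field is contained in such a field. A map is \emph{regular} on a set if it is given by rational functions whose denominators do not vanish there. We write $S^\circ$ for the interior of $S$.

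We use a strong notion of parametrization for existence and a weak one for nonexistence.

\begin{definition}[Bijective Parametrization, Tiling]
Let $U\subset\R^m$ be open and semialgebraic. A \emph{bijective parametrization} of $U$ is a regular map $\R^m_{>0}\to U$ which is a diffeomorphism. A \emph{tiling} of $U$ is a finite list of rational maps $\R^m_{>0}\dashrightarrow\R^m$ such that, outside a set of dimension less than $m$, each point of $U$ has exactly one preimage in total and each other point has none.
\end{definition}

The inverse maps need not be rational. A generically bijective polynomial map in the sense of \cite{HN} is a tiling with one piece.

To speak of faces, we allow the boundary to be resolved first.

\begin{definition}[Model]
Let $U\subset\R^m$ be bounded, open and semialgebraic, with $m\ge2$. A \emph{model} of $U$ is a diagram
\[
M\xrightarrow{\ j\ }X\xrightarrow{\ \pi\ }\R^m
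\]
with the following properties.
\begin{enumerate}
\item $X\subset\R^e$ is an irreducible nonsingular real algebraic set of dimension $m$, and $\pi$ is regular.
\item $M$ is a compact smooth manifold with corners, and $\pi j$ maps $M^\circ$ diffeomorphically onto $U$.
\item $\partial M$ is a union of closed sets $F_1,\dots,F_k$, to which algebraic hypersurfaces $D_1,\dots,D_k\subset X$ are assigned. For each $z\in M$, the $D_i$ with $z\in F_i$ are nonsingular and transversal at $j(z)$. The map $j$ identifies a neighborhood of $z$ diffeomorphically with a neighborhood of $j(z)$ in one of the closed orthants that they bound, and $F_i$ corresponds to the wall in $D_i$.
\end{enumerate}
The model is \emph{embedded} if $j$ is injective and $\pi$ is birational.
\end{definition}

If $\overline U$ is already a manifold with corners bounded by transversal nonsingular hypersurfaces, we can take $M=\overline U$ and $X=\R^m$. In other cases $\pi$ is typically a sequence of blow-ups.

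\begin{definition}[Face]
A \emph{face} is a connected component $F$ of an intersection of one or more of the $F_i$. It is called \emph{rational} or \emph{unirational} if the Zariski closure of $j(F)$ is. Faces of dimension $0$ and $1$ are \emph{vertices} and \emph{edges}.
\end{definition}

By transversality, this Zariski closure is irreducible, and it is nonsingular along $j(F)$. For nonconvex sets we also need a topological condition, which says that $M$ becomes a standard closed ball when its corners are rounded.

\begin{definition}[Ball]
We call $M$ a \emph{ball} if it has a smooth vector field which points strictly inward along every $F_i$, whose trajectories all converge to one interior point, and which equals $-\sum x_i\,\partial/\partial x_i$ in some coordinates centered at that point.
\end{definition}

\begin{problem}[Main Problem]
Decide from the faces of a model whether $U$ has a bijective parametrization.
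\end{problem}

\section{Main Results}

The plane suggests what to expect. The monic copositive quadratics are bounded by a ray and an arc of a parabola, and both curves are rational. This is forced, since the boundary of a parametrized region is traced out by the sides of the quadrant and by exceptional lines of blow-ups. The difficult direction is the converse, because the quadrant has very few sides and the region may have many.

\begin{theorem}[Main Result]\label{thm:main}
Let $U\subset\R^m$ be a bounded open semialgebraic set with a model $M$.
\begin{enumerate}
\item Suppose that $U$ is convex or that $M$ is a ball, and that every face is rational. Then $U$ has a bijective parametrization. Moreover, there are a convex polytope $Q\subset\R^m$ and a regular surjection $\Phi:Q\to\overline U$ which maps $Q^\circ$ diffeomorphically onto $U$.
\item Suppose that the model is embedded and that $U$ has a tiling. Then every edge is rational, and every face containing a vertex is unirational.
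\end{enumerate}
\end{theorem}

For cones the denominators can be removed.

\begin{corollary}[Cones]\label{cor:cone}
Let $U$ satisfy the hypotheses of part 1, and let $K=\{\lambda(u,1):\lambda\ge0,\ u\in\overline U\}$. Then some polynomial map is a diffeomorphism from $\R^{m+1}_{>0}$ onto $K^\circ$. Also, some homogeneous polynomial map sends a closed polyhedral cone in $\R^{m+1}$ onto $K$ and is a diffeomorphism between the interiors.
\end{corollary}

\begin{example}
In any dimension, a nonempty bounded intersection of finitely many open Euclidean balls and half-spaces with transversal boundaries has a bijective parametrization, since its faces lie on spheres and affine spaces. In contrast,
\[
\{x^2+y^2+z^2<1,\ \ x^2+2y^2+3z^2<5/2\}
\]
has no tiling. Its two boundary surfaces are rational, but they meet in a curve of genus one. In general, for a convex set in $\R^3$ with an embedded model whose two-dimensional faces are rational, three conditions are equivalent: it has a tiling, its edges are rational, and it has a bijective parametrization.
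\end{example}

In the plane no model has to be assumed.

\begin{theorem}[Plane Regions]\label{thm:plane}
A nonempty bounded open semialgebraic set $U\subset\R^2$ has a bijective parametrization if and only if it is connected and simply connected and every irreducible curve in the Zariski closure of $\partial U$ is rational.
\end{theorem}

Finally we return to copositivity. Let $A\subset\Z^n_{\ge0}$ be a finite set which affinely spans $\R^n$, and let $\tau\in\{\pm1\}^A$. Write $\mathcal C(A,\tau)$ for the interior in $\R^A$ of the set of polynomials $\sum_{a\in A}c_ax^a$ which have $\tau_ac_a>0$ for all $a$ and are nonnegative on $\R^n_{\ge0}$. This is the setting of signed supports studied in \cite{FFT}.

\begin{theorem}[Copositive Polynomials with Few Terms]\label{thm:cop}
If $|A|\le n+3$ and $\mathcal C(A,\tau)$ is nonempty, then it has a bijective parametrization by a polynomial map. For every $n\ge2$ there is a signed support with $|A|=n+4$ for which $\mathcal C(A,\tau)$ has no tiling.
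\end{theorem}

The construction for part 1 of Theorem \ref{thm:main} has three steps.
\begin{enumerate}
\item Find a smooth map from a polytope with very small facets to $M$, whose nondegeneracy survives perturbation (Section \ref{sec:domain}).
\item Make that map regular on the boundary, one face at a time (Section \ref{sec:boundary}).
\item Extend it to a regular map which is bijective on the interior (Section \ref{sec:extend}).
\end{enumerate}
Part 2 is proved in Section \ref{sec:converse}, and Theorems \ref{thm:plane} and \ref{thm:cop} in Section \ref{sec:apps}.

\section{Choosing the Domain}\label{sec:domain}

We first show that convexity implies the topological hypothesis. The comparison of two boundary functions by curve selection follows Durfee \cite{Dur}.

\begin{lemma}[Convex Sets Give Balls]\label{lem:ball}
If $U$ is convex, then every model of $U$ is a ball.
\end{lemma}

\begin{proof}
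Assume $0\in U$, let $\gamma$ be the gauge of $U$, and identify $M^\circ$ with $U$. Choose a smooth function $p$ on $M$ which is positive on $M^\circ$ and which, near each boundary point, is a positive smooth multiple of the product $z_1\cdots z_r$ of regular local equations of the walls. Choose a vector field $V_1$ pointing strictly inward along every $F_i$. Then $V_1\log p\to+\infty$ at $\partial M$.

We claim that close to $\partial M$ no subgradient of $\gamma$ is a nonnegative multiple of $dp$. Otherwise, for some constant $C$, a boundary point lies in the closure of the set where a subgradient has the form
\[
a=c\Big(\sum_i d\log z_i+\xi\Big),\qquad c\ge0,\quad|\xi|\le C.
\]
This set is semialgebraic in the local orthant in $X$. So there is an analytic semialgebraic curve $x(s)$ which starts at the boundary point and lies in the set for small $s>0$. The function $\gamma(x(s))$ is differentiable for small $s>0$, and by the subgradient inequality its derivative is $a(x'(s))$. This is nonnegative, since $\frac{d}{ds}\log z_i\to+\infty$ while $x'(s)$ is bounded. But $\gamma(x(s))$ is less than $1$ and tends to $1$ as $s\to0$. This proves the claim.

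Fix a small $\varepsilon>0$. By separation, at each point with $p=\varepsilon$ there is a vector $V$ with $dp(V)>0$ and $a(V)<0$ for all subgradients $a$. These conditions are convex in $V$ and persist at nearby points. The field $V_1$ satisfies the first on $\{0<p\le\varepsilon\}$, and the radial field $-x$ satisfies the second away from $0$. A partition of unity gives a field which equals $V_1$ near $\partial M$, equals $-x$ near $0$, increases $p$ on $\{0<p\le\varepsilon\}$, and strictly decreases $\gamma$ on $\{p\ge\varepsilon\}\setminus\{0\}$. All its trajectories converge to $0$.
\end{proof}

Next we give $M$ a convenient smooth shape. Let $B\subset\R^m$ be the closed ball of radius $2$ about the origin.

\begin{lemma}[Concave Equations]\label{lem:concave}
If $M$ is a ball, then it can be identified by a diffeomorphism with
\[
\{x\in B:p_1(x)\ge0,\dots,p_k(x)\ge0\}\subset B^\circ,
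\]
where the $p_i$ are smooth and strictly concave on $B$, $p_i(0)>0$, and $F_i=M\cap\{p_i=0\}$. At each point of $M$, the $p_i$ which vanish there have independent differentials. The map $j$ extends to a local diffeomorphism near $M$, and $j^{-1}(D_i)=\{p_i=0\}$ near $F_i$.
\end{lemma}

\begin{proof}
Enlarge $M$ slightly to an open manifold to which $j$ and the vector field extend. Flowing for a long time moves a neighborhood of $M$ into the coordinate chart around the sink. So we may assume that $M\subset\R^m$ and that the field is $-x$. In polar coordinates, $M=\{r\le\rho(\theta)\}$ for a continuous function $\rho>0$.

Near $F_i$, the hypersurface $j^{-1}(D_i)$ is transversal to the rays, so it is a smooth graph $r=\rho_i(\theta)$. We have $\rho_i\ge\rho$, with equality exactly in the directions of $F_i$. Interpolating with a large constant, we extend $\rho_i$ to the whole sphere with the same property.

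For $\delta>0$, apply a radial diffeomorphism which is $r\mapsto r^\delta$ for $r\ge\frac12\min\rho$. It takes $M$ to $\{r\le\min_i\rho_i^\delta\}$. Fix a smooth function $\chi$ which is $0$ near $0$ and $1$ on $[\frac12,\infty)$, and put
\[
p_i=1-r^2+\chi(r)\big(\rho_i(\theta)^{2\delta}-1\big).
\]
As $\delta\to0$ these functions tend to $1-r^2$ in $C^2(B)$. For small $\delta$ they have all the required properties.
\end{proof}

We will often use the following form of Hadamard's lemma. On a simple polytope, a smooth function which vanishes on some facets is smoothly divisible by the product of their affine equations, and this division is continuous in the $C^\infty$ topology. Facet equations are always chosen nonnegative on the polytope.

\begin{lemma}[Polytope Domain]\label{lem:polytope}
Let $M$ be as in Lemma \ref{lem:concave}, and let $\varepsilon>0$. There are a simple $m$-dimensional polytope $Q$ with rational vertices, a coloring of its facets by $1,\dots,k$, and a smooth map $\beta:Q\to M$ with the properties below. Here $q_i$ is the product of the equations of the facets of color $i$, and $q=q_1\cdots q_k$.
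\begin{enumerate}
\item[(a)] Each facet of color $i$ is mapped onto a subset of $F_i$ of diameter less than $\varepsilon$.
\item[(b)] Let $\beta_\nu\to\beta$ in $C^\infty(Q,\R^m)$, and suppose that $p_i\circ\beta_\nu$ vanishes on the facets of color $i$, for every $i$. Then there is $c>0$ such that for all large $\nu$,
\[
\beta_\nu(Q)\subset M,\qquad p_i\circ\beta_\nu\ge c\,q_i,\qquad |d\beta_\nu(\xi)|\ge c\,q\,|\xi|\quad\text{for all }\xi\in\R^m.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a retraction.} Write $\mathbf p=(p_1,\dots,p_k)$. For $(x,\sigma)\in\R^m\times\R^k$, consider the equations
\[
p_i\Big(x+\sum_l\lambda_l\nabla p_l(x)\Big)=\big(1-\lambda_ip_i(x)\big)\sigma_i,\qquad i=1,\dots,k.
\]
If $\sigma=\mathbf p(x)$, then $\lambda=0$ is a solution. The Jacobian in $\lambda$ there is $\big(\langle\nabla p_i,\nabla p_l\rangle\big)+\operatorname{diag}(p_i^2)$, which is positive definite for $x\in M$. So there is a smooth solution $\lambda(x,\sigma)$ near the graph of $\mathbf p$ over $M$. The map $\Pi(x,\sigma)=x+\sum\lambda_l\nabla p_l(x)$ satisfies
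\begin{equation}\label{eq:Pi}
\Pi(x,\mathbf p(x))=x,\qquad p_i\circ\Pi=u_i\,\sigma_i,
\end{equation}
with smooth functions $u_i>0$.

\emph{Step 2: the polytopes.} By concavity there are finite sets $L_i^n$ of affine functions with rational coefficients such that $\min_{\ell\in L_i^n}\ell\to p_i$ uniformly on $B$ as $n\to\infty$. We take all the functions with a given $n$ in general position. For large $n$, the set $Q_n$ on which they are all nonnegative is a simple polytope in $B^\circ$, and $Q_n\to M$ in the Hausdorff metric. Each $\ell\in L_i^n$ is either positive on $Q_n$ or defines a facet, which gets color $i$. The diameters of the facets tend to $0$, since otherwise some strictly concave $p_i$ would vanish on a segment.

For an even integer $a>0$ and for $\eta>0$, put
\[
\sigma_i^n=\Big(\prod_\ell\ell\Big)\Big(\eta+\sum_\ell\prod_{\ell'\ne\ell}(\ell')^a\Big)^{-1/a},
\]
where $\ell$ and $\ell'$ run over $L_i^n$. On $Q_n$ this is a positive smooth multiple of $q_i$. Where all $\ell\in L_i^n$ are positive, we have
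\[
(\sigma_i^n)^{-a}=\sum_\ell\ell^{-a}+\eta\prod_\ell\ell^{-a}.
\]
A sum of log-convex functions is log-convex, so $\log\sigma_i^n$ is concave there. Take $a$ large and then $\eta$ small, so that $|\sigma_i^n-\min\ell|<1/n$ on $B\cap\{\min\ell\ge0\}$. For large $n$ we can then define
\[
\beta^n(x)=\Pi(x,\sigma^n(x)),\qquad x\in Q_n.
\]
We have $\sup|\beta^n(x)-x|\to0$. By \eqref{eq:Pi}, $\beta^n$ maps $Q_n$ into $M$ and satisfies (a) for large $n$.

\emph{Step 3: nondegeneracy.} We claim that the following holds for large $n$.
\begin{quote}
$(*)$ Let $x\in Q_n$ and $d_x\beta^n(\xi)=0$. For each color $i$ of a facet through $x$, suppose that $\omega_i(\xi)=0$ for some convex combination $\omega_i$ of the $d\ell$ with $\ell\in L_i^n$ and $\ell(x)=0$. Then $\xi=0$.
\end{quote}
Suppose that $(x_n,\xi_n)$ is a counterexample for infinitely many $n$. Put $\zeta^n=d_{x_n}\sigma^n(\xi_n)$, and scale so that $(\xi_n,\zeta^n)$ is a unit vector. Along a subsequence, $x_n\to x\in M$ and $(\xi_n,\zeta^n)\to(\xi,\zeta)\ne0$, with $d\Pi(\xi,\zeta)=0$. It is enough to prove $\zeta_i=dp_i(\xi)$ for every $i$. Indeed, the first identity in \eqref{eq:Pi} then gives $\xi=0$, and hence $\zeta=0$.

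If $p_i(x)>0$, then the concave functions $\log\sigma_i^n$ converge to $\log p_i$ near $x$. Their gradients therefore converge locally uniformly \cite[Theorem 25.7]{Roc}, and $\zeta_i=dp_i(\xi)$.

Now let $p_i(x)=0$. Differentiating the second identity in \eqref{eq:Pi} gives $\zeta^n_i=O(\sigma_i^n(x_n))$, so $\zeta_i=0$. Let $y\in B$ be any point with $p_i(y)>0$. After passing to a subsequence, one of two cases holds.
\begin{itemize}
\item If $\sigma_i^n(x_n)>0$, put $\theta_n=d_{x_n}\log\sigma_i^n$. Then $\theta_n(\xi_n)$ is bounded. By concavity,
\[
\theta_n(y-x_n)\ge\log\sigma_i^n(y)-\log\sigma_i^n(x_n)\to+\infty,
\]
so $|\theta_n|\to\infty$.
\item If $\sigma_i^n(x_n)=0$, let $\theta_n$ be the form $\omega_i$ in $(*)$. Then $\theta_n(\xi_n)=0$, and $\theta_n(y-x_n)>0$ for large $n$.
\end{itemize}
In both cases, a limit $\theta$ of $\theta_n/|\theta_n|$ satisfies $\theta(\xi)=0$, and $\theta(y-x)\ge0$ whenever $p_i(y)>0$. The second property makes $\theta$ a positive multiple of $d_xp_i$. Hence $dp_i(\xi)=0=\zeta_i$, which proves $(*)$.

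\emph{Step 4: perturbation.} Fix a large $n$, and put $Q=Q_n$ and $\beta=\beta^n$. In the situation of (b), Hadamard's lemma gives $p_i\circ\beta_\nu=u_{i\nu}q_i$, where $u_{i\nu}$ converges in $C^\infty$ to a positive function. This proves the first two assertions.

If the third fails, then along a subsequence there are points $x_\nu\in Q^\circ$ tending to some $x$, and unit vectors $\xi_\nu\to\xi$, with $|d\beta_\nu(\xi_\nu)|=o(q(x_\nu))$. Then $d\beta(\xi)=0$ and $d\log(p_i\circ\beta_\nu)(\xi_\nu)\to0$. So the sum $\sum d\ell(\xi_\nu)/\ell(x_\nu)$ over the facets of color $i$ is bounded. If one of these facets contains $x$, divide by $\sum1/\ell(x_\nu)$, which tends to infinity. In the limit we get $\omega_i(\xi)=0$ for a convex combination as in $(*)$. This contradicts $(*)$.
\end{proof}

\section{Parametrizing the Boundary}\label{sec:boundary}

Rationality enters only through the following theorem of Banecki \cite{Ban}. Every point of a nonsingular rational variety over an infinite field has a Zariski open neighborhood $Z^0$ which is a retract of a Zariski open subset $W$ of an affine space. That is, there are regular maps $Z^0\to W\to Z^0$ whose composition is the identity.

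Apply this to the nonsingular locus of a rational algebraic set $Z\subset\R^e$, and extend the first map rationally to $\R^e$. For each nonsingular point $z\in Z$ we obtain a rational map $R:\R^e\dashrightarrow Z$ which is regular at $z$ and is the identity on $Z$ wherever it is defined. We call $R$ a \emph{retraction}.

Assume now that $M$ is a ball with rational faces, in the form given by Lemma \ref{lem:concave}. By compactness there is $\varepsilon>0$ with the following property. If $S$ is a subset of a face $F$ and has diameter less than $\varepsilon$, then some retraction onto the Zariski closure of $j(F)$ is regular on all of $j(S)$. Take $Q$ and $\beta$ from Lemma \ref{lem:polytope} for this $\varepsilon$.

Let $G$ be a proper face of $Q$, and let $I$ be the set of colors of the facets containing $G$. Then $\beta(G)$ lies in one component $F$ of $\bigcap_{i\in I}F_i$. Let $Z_G$ be the Zariski closure of $j(F)$. If $G'\subset G$, then $Z_{G'}\subset Z_G$.

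\begin{lemma}[Regular Boundary Map]\label{lem:boundary}
There are regular maps $b_\nu:Q\to\R^e$ which converge to $j\beta$ in $C^\infty$ and satisfy $b_\nu(G)\subset Z_G$ for every proper face $G$ of $Q$.
\end{lemma}

\begin{proof}
Begin with polynomial maps converging to $j\beta$. We correct them on the faces of $Q$ in order of increasing dimension. Suppose the faces before $G$ have been treated. Choose a retraction $R$ onto $Z_G$ which is regular on $j\beta(G)$. For large $\nu$, the map
\[
c_\nu=(R\circ b_\nu-b_\nu)|_G
\]
is regular, and it tends to $0$ in $C^\infty(G)$. It vanishes on every proper face $G'$ of $G$, because $b_\nu(G')\subset Z_{G'}\subset Z_G$.

Let $q_G$ be the product of the equations of the facets of $Q$ which do not contain $G$. Since $Q$ is simple, the factors which have a zero on $G$ define distinct facets of $G$. Hence $c_\nu=q_Gf_\nu$, where $f_\nu$ is regular on $G$ and tends to $0$ in $C^\infty(G)$.

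We extend $f_\nu$ to $Q$, keeping both properties. Let $\ell_1,\dots,\ell_r$ be the equations of the facets containing $G$. Write $f_\nu=P/D$ with $P,D$ polynomial and $D>0$ on $G$. For large $C$,
\[
f_\nu^0=P\Big/\Big(D+C\sum_l\ell_l\Big)
\]
is a regular extension to $Q$. By Whitney's extension theorem there are also smooth extensions $f_\nu^1$ tending to $0$ in $C^\infty(Q)$. The difference $f_\nu^1-f_\nu^0$ vanishes on $G$, so it equals $\sum\ell_lh_l$ with smooth $h_l$. Approximate the $h_l$ closely enough by polynomial maps $\tilde h_l$. Then $\tilde f_\nu=f_\nu^0+\sum\ell_l\tilde h_l$ is a regular extension of $f_\nu$ which tends to $0$ in $C^\infty(Q)$.

Replace $b_\nu$ by $b_\nu+q_G\tilde f_\nu$. On $G$ the new map is $R\circ b_\nu$, which has values in $Z_G$. An earlier face does not contain $G$, so it lies in a facet which does not contain $G$. Thus $q_G$ vanishes on it, and the map is unchanged there.
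\end{proof}

\section{Extending to the Interior}\label{sec:extend}

The maps $b_\nu$ send $\partial Q$ into $X$, but they send the interior only close to $X$. Since $\pi$ may degenerate along the boundary, this error has to be made very small there. Newton's method does this without losing regularity.

Let $g$ be a polynomial map whose components generate the ideal of $X$. Near the compact set $j(M)$, the functions $|g|$ and $\dist(\cdot,X)$ are comparable.

\begin{lemma}[Newton Map]\label{lem:newton}
There is a regular map $N$, from a neighborhood of $X$ to $\R^e$, which is the identity on $X$ and satisfies $\dist(N(z),X)\le C\dist(z,X)^2$ near $j(M)$.
\end{lemma}

\begin{proof}
The matrix $dg$ has constant rank on $X$, so its Moore--Penrose inverse is regular on $X$. Extend it to a regular matrix function $S$ near $X$, and put $N(z)=z-S(z)g(z)$. On $X$ we have $g\circ N=0$ and $d(g\circ N)=dg\,(I-S\,dg)=0$.
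\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 1]
By Lemma \ref{lem:ball} we may assume that $M$ is a ball. We use the objects of Sections \ref{sec:domain} and \ref{sec:boundary}, and put $\Psi=\pi j$ and $p=p_1\cdots p_k$. Since $\Psi$ is a homeomorphism from $M^\circ$ onto $U$, it maps $\partial M$ into $\partial U$.

The smallest singular value of $d\pi$ and the function $\dist(\pi,\partial U)$ are continuous and semialgebraic on $X$, and they are positive on $j(M^\circ)$. The \L ojasiewicz inequality, applied in finitely many local orthants, gives $c>0$ and an integer $a\ge0$ such that on $M$
\begin{equation}\label{eq:loj}
|d\Psi(\xi)|\ge c\,p^a|\xi|,\qquad\dist(\Psi,\partial U)\ge c\,p^a.
\end{equation}
Fix $h$ with $2^h\ge a+2$, and let $N^h$ be the $h$-th iterate of $N$. Extend $\pi$ regularly to a neighborhood of $X$. We show that the regular map
\[
\Phi_\nu=\pi\circ N^h\circ b_\nu
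\]
has the required properties for large $\nu$.

Let $\varrho$ be the nearest-point projection onto $X$, which is smooth near $j(M)$. The maps $\varrho N^hb_\nu$ converge to $j\beta$. Since $j$ is a local diffeomorphism near $M$, they have the form $j\beta_\nu$ with $\beta_\nu\to\beta$ in $C^\infty$. On a facet of color $i$, the map $j\beta_\nu=b_\nu$ has values in $D_i$, so $p_i\circ\beta_\nu=0$ there. By Lemma \ref{lem:polytope}(b) and \eqref{eq:loj}, the maps $\Phi'_\nu=\Psi\circ\beta_\nu$ send $Q^\circ$ into $U$ and $\partial Q$ into $\partial U$, and
\begin{equation}\label{eq:lower}
|d\Phi'_\nu(\xi)|\ge c'q^{a+1}|\xi|,\qquad\dist(\Phi'_\nu,\partial U)\ge c'q^a,
\end{equation}
where $c'>0$ does not depend on $\nu$.

We have $\Phi_\nu-\Phi'_\nu=E\circ b_\nu$, with $E=(\pi-\pi\varrho)\circ N^h$. By Lemma \ref{lem:newton}, the smooth map $E$ vanishes to order $2^h$ along $X$. Hence
\[
|E|+|dE|\le C\dist(\cdot,X)^{a+1}
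\]
near $j(M)$. The maps $g\circ b_\nu$ vanish on $\partial Q$ and tend to $0$ in $C^\infty$. Hadamard's lemma gives $\dist(b_\nu,X)\le\varepsilon_\nu q$ with $\varepsilon_\nu\to0$. Therefore
\begin{equation}\label{eq:upper}
|\Phi_\nu-\Phi'_\nu|+|d\Phi_\nu-d\Phi'_\nu|\le C'(\varepsilon_\nu q)^{a+1}.
\end{equation}

Fix a large $\nu$ and put $\Phi=\Phi_\nu$. By \eqref{eq:lower} and \eqref{eq:upper}, $\Phi$ is a local diffeomorphism from $Q^\circ$ into $U$, and it maps $\partial Q$ into $\partial U$. So $\Phi:Q^\circ\to U$ is proper, and hence a covering. The set $U$ is diffeomorphic to the convex set $M^\circ$, so this covering is a diffeomorphism. By compactness, $\Phi(Q)=\overline U$.

Finally, choose an integer $l>0$ such that $lv$ is integral for every vertex $v$ of $Q$. The moment map
\[
\mu(t)=\sum_vt^{lv}\,v\Big/\sum_vt^{lv}
\]
is a regular diffeomorphism from $\R^m_{>0}$ onto $Q^\circ$ \cite[\S4.2]{Ful}. Thus $\Phi\circ\mu$ is a bijective parametrization of $U$.
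\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cone}]
Write $\Phi\circ\mu=P/D$ with $P,D$ polynomial and $D>0$ on the orthant. The first map is $(t,\lambda)\mapsto\lambda\,(P(t),D(t))$. For the second, write $\Phi=P/D$ with $D>0$ on $Q$. On the cone over $Q$, take $(x,\lambda)\mapsto\lambda^d\,(P(x/\lambda),D(x/\lambda))$, where $d$ exceeds the degrees of $P$ and $D$.
\end{proof}

\section{Recovering the Faces from a Tiling}\label{sec:converse}

A corner of $U$ has to come from a corner of the orthant. We make this precise by counting orderings compatible with a valuation, as in the theory of fans \cite{ABR}.

We use two standard results. The Baer--Krull theorem says that the orderings compatible with a valuation with value group $\Gamma$, and inducing a given ordering of the residue field, form a torsor under $\operatorname{Hom}(\Gamma,\{\pm1\})$. Ohm's theorem \cite{Ohm} says that if a valuation of $K(t)$ has residue field transcendental over the residue field $\kappa_0$ of $K$, then that residue field is $\kappa_1(s)$, with $\kappa_1$ finite over $\kappa_0$.

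\begin{lemma}[Corners]\label{lem:corner}
Let $U\subset\R^m$ have a tiling. Let $X$ be an irreducible nonsingular real algebraic set, and let $\pi:X\dashrightarrow\R^m$ be birational. Let $z_1,\dots,z_r$ be regular functions which vanish at $x\in X$ and have independent differentials there. Suppose that near $x$ the set $\pi^{-1}(U)$ agrees with $\{z_1>0,\dots,z_r>0\}$, up to a set of smaller dimension.
\begin{enumerate}
\item If $r=m-1$, then the component through $x$ of $\{z_1=\dots=z_r=0\}$ is rational.
\item If $r=m$, then the component through $x$ of $\{z_1=\dots=z_l=0\}$ is unirational for every $l$.
\end{enumerate}
\end{lemma}

\begin{proof}
Identify $L=\R(X)$ with the function field of $\R^m$. Taking orders of vanishing successively along $z_1,\dots,z_r$ defines a valuation $v$ of $L$ with value group $\Z^r$. Its residue field $\kappa$ is the function field of the component of $\{z_1=\dots=z_r=0\}$ through $x$.

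Fix an ordering of $\kappa$ centered at $x$. Let $\mathcal F$ be the set of the $2^r$ orderings of $L$ which are compatible with $v$ and induce it. They are centered at $x$ and are distinguished by the signs of the $z_i$. So exactly one of them, $\alpha$, satisfies the sign conditions defining $U$.

Each dominant map of the tiling gives a finite extension of $L$ of the form $E=\R(t_1,\dots,t_m)$. Call an ordering of $E$ \emph{positive} if it makes all $t_i$ positive. Transfer the tiling property to the real closures of the orderings in $\mathcal F$. We find that $\alpha$ has exactly one positive extension among all these fields, and that the other members of $\mathcal F$ have none. Let this extension be the ordering $\alpha'$ of $E$.

The $\alpha'$-convex hull of the valuation ring of $v$ defines a valuation $w$ of $E$ which extends $v$. Its residue field is a real finite extension of $\kappa$, and its value group $\Gamma$ is isomorphic to $\Z^r$. Suppose that a character $\chi:\Gamma\to\{\pm1\}$ is trivial on every $w(t_i)$. Twisting $\alpha'$ by $\chi$ gives a positive ordering whose restriction lies in $\mathcal F$. By uniqueness, $\chi=1$. Hence the $w(t_i)$ generate $\Gamma/2\Gamma$. After renumbering, $w(t_1),\dots,w(t_r)$ are linearly independent over $\Z$.

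Let $r=m-1$. Distinct monomials in $t_1,\dots,t_{m-1}$ have distinct values, so $\R(t_1,\dots,t_{m-1})$ has residue field $\R$. By Ohm's theorem, the residue field of $w$, being real, is $\R(s)$. It contains $\kappa$, and L\"uroth's theorem proves the first claim.

Let $r=m$. Now all monomials in $t$ have distinct values. The coarsening of $v$ which records only the first $l$ orders has as residue field the function field of the component in question. It extends to a coarsening $w'$ of $w$. The $w'$-value of a polynomial in $t$ is the least $w'$-value of its monomials. So the residue field of $w'$ is freely generated by a basis of the lattice of Laurent monomials of $w'$-value zero. It is therefore purely transcendental, which proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 2]
For an embedded model, $\pi^{-1}(U)$ agrees with $j(M^\circ)$ up to a set of smaller dimension, and $j(M)$ is a single orthant near each of its points. Apply Lemma \ref{lem:corner} to the local equations of the walls, at an interior point of an edge or at a vertex.
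\end{proof}

\section{Plane Regions and Copositive Polynomials}\label{sec:apps}

\begin{proof}[Proof of Theorem \ref{thm:plane}]
Suppose that $\varphi$ is a bijective parametrization. The topological conditions are then clear. Blow up real points over the four boundary lines of the quadrant in $\mathbb P^1\times\mathbb P^1$, until $\varphi$ becomes a regular map to $\mathbb P^2$ on the closure of the quadrant. Then $\partial U$ is covered by the images of these lines and of the exceptional lines. By L\"uroth's theorem its curves are rational.

For the converse we construct a model. Let $C$ be the Zariski closure of $\partial U$. Let $S$ be the finite set of points of $\partial U$ at which $C$ is not a nonsingular curve coinciding locally with $\partial U$. Blow up the points of $S$, and then real points over them, until the total transform of $C$ has normal crossings at all real points over $S$. This gives $\pi:X\to\R^2$, which is an isomorphism over $U$.

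The set $\Omega=\pi^{-1}(U)$ misses the exceptional lines. So through each point of $\partial\Omega$ there passes a full branch of the total transform which misses $\Omega$. Hence each local component of $\Omega$ at such a point is a half-plane or a quadrant. Let $M$ be the set of pairs consisting of a point of $\overline\Omega$ and a local component of $\Omega$ at that point. This is a compact surface with corners, and it is a model of $U$. Its edges lie on strict transforms of components of $C$ or on exceptional lines, so they are rational. It is simply connected, so it becomes a disc when its corners are rounded. Theorem \ref{thm:main} now applies.
\end{proof}

We prove the two halves of Theorem \ref{thm:cop} separately. The rationality of the boundary curves in the first half is an instance of the Horn--Kapranov uniformization \cite{Kap}. See \cite{FFT} for the relation between copositivity and discriminants.

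\begin{lemma}[At Most $n+3$ Terms]\label{lem:few}
If $|A|\le n+3$ and $\mathcal C=\mathcal C(A,\tau)$ is nonempty, then $\mathcal C$ has a bijective parametrization by a polynomial map.
\end{lemma}

\begin{proof}
Use the positive coordinates $\tau_ac_a$, and put $k=|A|-n-1$. The integer vectors which are restrictions to $A$ of real affine functions form a saturated sublattice of $\Z^A$ of rank $n+1$. Its positive torus acts by scaling a polynomial and its variables, so it preserves $\mathcal C$. Choose a basis of this lattice beginning with $(1,\dots,1)$, and complete it to a basis of $\Z^A$. The corresponding monomial change of coordinates gives
\[
\mathcal C\cong\R_{>0}^{n+1}\times U_0,\qquad U_0\subset\R^k_{>0},
\]
where the first coordinate scales the polynomial. The set $U_0$ is open and semialgebraic. It is contractible, since $\mathcal C$ is convex. If $k\le1$, it is a point or an open subinterval of $\R_{>0}$, and it has a bijective parametrization.

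Let $k=2$. Suppose that the truncations $f_F$ of a polynomial $f$ to all faces $F$ of $\operatorname{conv}A$, including $\operatorname{conv}A$ itself, are positive on $\R^n_{>0}$. Then $f/\sum_{a\in A}x^a$ has a positive lower bound, by compactness of the nonnegative part of the toric variety of $A$. So all polynomials near $f$ are copositive. It follows that a boundary point of $\mathcal C$ with nonzero coefficients has a truncation $f_F$ with a positive zero. This zero is singular, because $f_F\ge0$.

We can move the zero to $(1,\dots,1)$ by scaling the variables, and having a singular zero there is a linear condition on $f$. Thus $\partial U_0\cap\R^2_{>0}$ is covered by finitely many images of linear spaces under a monomial map. By Sard's theorem, the polynomials with a singular positive zero of some $f_F$ form a null set. So these images are points or lie on rational curves.

The birational map $u_i\mapsto u_i/(1+u_i)$ takes $U_0$ to a bounded region, whose remaining boundary lies on the sides of the unit square. By Theorem \ref{thm:plane}, $U_0$ has a bijective parametrization.

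In all cases we obtain a bijective parametrization of $\mathcal C$ of the form $(\lambda,t)\mapsto\lambda P(t)/D(t)$, with $P,D$ polynomial and $D>0$ on the orthant. Then $(\lambda,t)\mapsto\lambda P(t)$ is also one.
\end{proof}

\begin{lemma}[Six Terms in Two Variables]\label{lem:six}
The interior $\mathcal C$ of the set of copositive polynomials
\[
(a_0+a_1y^3)\,x^2-2(c_1y+c_2y^2)\,x+(b_0+b_1y^3),\qquad a_i,b_i,c_i>0,
\]
has no tiling.
\end{lemma}

\begin{proof}
Use the birational coordinates $a_0,c_1,c_2$ and
\[
s=\frac{a_1c_1^3}{a_0c_2^3},\qquad s'=\frac{b_1c_1^3}{b_0c_2^3},\qquad u=\frac{c_1^4}{a_0b_0c_2^2}.
\]
Put $y=c_1Y/c_2$ and take the discriminant in $x$. This gives $\mathcal C\cong\R^3_{>0}\times U_0$, where $U_0$ consists of the positive triples $(s,s',u)$ such that
\[
\Delta(Y)=(1+sY^3)(1+s'Y^3)-uY^2(1+Y)^2>0\quad\text{for all }Y>0.
\]

Consider the arc given for $t>2$ by
\[
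s>1,\qquad s'=1/s,\qquad s+1/s=2t^3+6(t^2-1),\qquad u=3(t^2-1),
\]
and let $Z$ be its Zariski closure. Both $t^2$ and $t^3$ are rational functions of $(s,u)$, so $\R(Z)=\R(s,t)$. We have
\[
(s-1/s)^2=4(t+2)^2(t^2-1)(t^2+2t-2).
\]
Hence $Z$ is a double cover of the line with four branch points, and it has genus one.

Along the arc, with $W=Y+1/Y$, we have
\[
\Delta=Y^3(W^3-3t^2W+2t^3)=Y^3(W-t)^2(W+2t).
\]
So $\Delta$ has two positive double roots $Y_1,Y_2$ and two negative simple roots. Fix a point of the arc at which $Z$ is nonsingular. Near it, $U_0=\{g_1>0,\ g_2>0\}$, where the analytic function $g_i$ is the local minimum value of $\Delta$ near $Y_i$. At the chosen point,
\[
dg_i=Y_i^3(1+s'Y_i^3)\,ds+Y_i^3(1+sY_i^3)\,ds'-Y_i^2(1+Y_i)^2\,du.
\]
These differentials are independent, since $s\ne s'$ and $Y_1\ne Y_2$. Thus $g_1,g_2$ are local analytic equations of $Z$. The discriminant $\delta$ of $\Delta$ is locally a unit times $g_1g_2$.

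Remove the singular points of $Z$, and blow up $Z$. Consider the point over the chosen one where $g_1=g_2/g_1=0$. There $U_0$ is the quadrant $\{g_1>0,\ g_2/g_1>0\}$. If $z$ is a regular local equation of the exceptional divisor, then $z$ and $\delta/z^2$ are regular, and they are unit multiples of $g_1$ and $g_2/g_1$. Their common zero curve through this point dominates $Z$, so it is not rational.

Now take the product with the three coordinates $a_0,c_1,c_2$, at the point where they vanish. The five functions $a_0,c_1,c_2,\pm z,\pm\delta/z^2$, with suitable signs, describe $\mathcal C$ locally as in Lemma \ref{lem:corner}, with $m=6$ and $r=5$. A tiling would make the curve rational, so there is none.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cop}]
The first assertion is Lemma \ref{lem:few}. For the second, add the terms $x_3,\dots,x_n$ with positive coefficients to the polynomials of Lemma \ref{lem:six}. This multiplies $\mathcal C$ by $\R_{>0}^{n-2}$, and the same proof applies with $n-2$ more walls.
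\end{proof}

\section{Conclusion}

For convex sets with an embedded model, the existence of a bijective parametrization lies between two conditions on the faces. Rationality of all faces is sufficient, and unirationality of the faces through vertices is necessary. We have not closed the gap between these conditions. It disappears for curves, which is why the answer in the plane is exact. We have also not treated the cones of all multivariate copositive polynomials of a given degree. For any such cone, Corollary \ref{cor:cone} shows that a resolution of the boundary of its base with rational faces would give a bijective polynomial parametrization of the interior.

\end{document}
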